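# PLANAR PREDICTIVE STATES: WHAT EPISTEMIC PLANNING REQUIRES WITH AND WITHOUT FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sensing action adds a random information matrix to what a robot knows about a $d$-dimensional state. Epistemic forward models take the law of the resulting geometry as their ideal predictive state, but their guarantees cover a single action. We determine what multi-step directional planning needs from this law. Without feedback, the minimal state is a family of volume-weighted two-dimensional marginals. It is equivalent to expected scalar information gain, viewed as a function of the current geometry, and it determines the distribution of every directional cost under every plan. It is strictly smaller than the law exactly when $d\ge3$. For bounded increments, its best continuous compression to regret $\varepsilon$ has dimension $\Theta(\log^{2d-1}(1/\varepsilon))$, independently of the horizon. With feedback, one binary decision makes the whole law necessary. Already for $d=4$, two actions can be interchangeable in all open-loop plans while their closed-loop costs differ by an arbitrarily large factor. For $d\ge4$ and a fixed horizon, the optimal dimension becomes $\varepsilon^{-d(d+1)/4}$ up to logarithms. At fixed accuracy, feedback raises the dimension from polynomial in $d$ to exponential in $d^2$.

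## 1 INTRODUCTION

A robot rarely settles a question with one view. It looks, moves, and looks again, and the value of the first view depends on which directions later views can supply. A model of sensing actions must therefore retain enough about each action to combine it with others.

Anonymous (2026) propose to represent an action by the conditional law of its post-action information matrix, which they call the epistemic predictive state. They prove that orthogonally invariant scalar scores cannot support directional decisions and that an expected cost matrix supports risk-neutral decisions for one step. Their epistemic forward model (EFO) replaces the law by a finite-dimensional prediction, and they leave closed-loop planning open. We ask: **How much of the law does a planner need, and how many numbers does it take to carry that information?** We answer in three parts.

First, we identify **the minimal state for planning without feedback** (Theorem 1). This planar state records what an action reveals on two-dimensional subspaces, together with certain volume weights. It supports every risk criterion applied to a directional cost, and scalar information gains recover it. For $d\ge3$ it does not determine the law.

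Second, we construct **a finite-dimensional state that composes exactly and has optimal size** (Theorem 2). Its error does not grow with the horizon. Matching all low-degree moments would give the exponent $d(d+1)/2$ on $\log(1/\varepsilon)$. The correct exponent is $2d-1$.

Third, we determine **the price of feedback** (Theorems 3 and 4). One adaptive binary choice exposes the entire law. Exact knowledge of all open-loop cost distributions can leave almost the largest possible closed-loop regret. Table 1 collects the dimension bounds.

Table 1: What directional decisions require, for bounded increments and $D=d(d+1)/2$. The first row follows from Anonymous (2026). The notation $\widetilde\Theta$ hides logarithms.

| Decision | Sufficient exact state | Dimension for regret $\varepsilon$ | $d=4$ | Small fixed $\varepsilon$, large $d$ |
|---|---|---|---|---|
| One step, fixed current geometry | Cost matrix | $\le D$ | $\le10$ | $O(d^2)$ |
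| Open loop, any horizon | Planar state (minimal) | $\Theta(\log^{2d-1}(1/\varepsilon))$ | $\log^7(1/\varepsilon)$ | $\mathrm{poly}(d)$ |
| Closed loop, fixed horizon $\ge2$ | Whole law (minimal) | $\widetilde\Theta(\varepsilon^{-D/2})$ for $d\ge4$ | $\varepsilon^{-5}$ | $2^{\Omega(d^2)}$ |

## 2 RELATED WORK

**Active sensing and decision sufficiency.** The closest work is Anonymous (2026), whose ridge cost, notion of sufficiency, and action-swapping argument we adopt. Plummer (2026) studies posterior approximations that preserve a given decision. Jenkinson Alvarez (2026) computes the memory needed to continue exact learning after further examples. When information increments are deterministic, open-loop sensing is optimal (Atanasov et al., 2014). Our results concern random increments, such as those produced by occlusion.

**Predictive states and distributional planning.** Predictive state representations describe a system by the outcomes of open-loop tests, and these also determine closed-loop behavior (Littman et al., 2001). Theorem 3 shows that this fails when the tests report directional costs. Moments compose under addition (Rowland et al., 2019) and give approximate sufficient statistics (Huggins et al., 2017). Wiltzer et al. (2024) analyze grid and particle representations of vector-valued returns. We give matching upper and lower bounds over all continuous representations for the directional cost.

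**Harmonic analysis and approximation theory.** Our algebraic tools are classical: zonal polynomials, and the vanishing of coefficients of determinant powers at special exponents (Muirhead, 1982; Faraut & Korányi, 1990; 1994). Related hook conditions occur for superalgebras (Berele & Regev, 1987), and supersymmetric integrals are a standard way to average resolvents (Efetov, 1997). The nearest non-identifiability result we know concerns the cosine transform on Grassmannians (Goodey & Howard, 1990; Alesker & Bernstein, 2004). That error covariance is a gradient of information is also known (Palomar & Verdú, 2006). Our lower bounds use the Borsuk–Ulam method of DeVore et al. (1989). Lemma 5 combines maximum-entropy approximation (as in Lee et al., 2015), Maurey's sampling argument (Pisier, 1981), and dimension reduction of nets (as in Cohen et al., 2022).

## 3 WHAT AN OPEN-LOOP PLAN CAN SEE

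Let $d\ge2$ and $D=d(d+1)/2$. Write $\mathbb S^d$, $\mathbb S^d_+$ and $\mathbb S^d_{++}$ for the real symmetric, positive semidefinite and positive definite matrices. We rescale the ridge to one. The cost of a geometry $\Gamma\in\mathbb S^d_+$ for a unit query $g$ is

$$c_g(\Gamma)=g^\top(I+\Gamma)^{-1}g\in(0,1].\tag{1}$$

In a linear Gaussian model with a standard normal prior, this is the posterior variance in direction $g$.

A *law* is a compactly supported probability measure on $\mathbb S^d_+$. For $L>0$, let $\Omega_L=\{X:0\preceq X\preceq LI\}$, and let $\mathcal M_L$ be the set of laws on $\Omega_L$ with the weak topology.

A *sensing problem* consists of a current geometry $\Gamma_0\in\mathbb S^d_+$, a query $g$, a horizon $h$, and finite menus of actions $\mathcal A_1,\dots,\mathcal A_h$. Each action $a$ has a law $\mu_a$. Taking $a\in\mathcal A_t$ draws a fresh independent increment:

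$$\Gamma_t=\Gamma_{t-1}+X_t,\qquad X_t\sim\mu_a.\tag{2}$$

The objective is $\mathbb E\,c_g(\Gamma_h)$. An *open-loop plan* fixes all actions in advance. A *closed-loop policy* chooses action $t$ after seeing $\Gamma_{t-1}$.

**Definition 1 (Planning sufficiency).** A target $T$ on $\mathcal M_L$ is *$\varepsilon$-sufficient for open-loop planning* at horizon $h$ if some deterministic rule, given only $\Gamma_0$, $g$ and the values $T(\mu_a)$, always returns a plan within $\varepsilon$ of the best plan. Sufficiency for closed-loop planning is defined in the same way with policies. We write $q_{\rm ol}(\varepsilon,h)$ and $q_{\rm cl}(\varepsilon,h)$ for the least $q$ admitting a continuous sufficient target $T:\mathcal M_L\to\mathbb R^q$.

Let $Y_{[r]}$ denote the leading $r\times r$ block of $Y$, with $\det Y_{[0]}=1$.

**Definition 2 (Planar state).** The *planar state* of a law $\mu$ is the family of measures on $\mathbb S^2_+$ given by

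$$\varphi\longmapsto\int\varphi\big((R^\top XR)_{[2]}\big)\,\det(R^\top XR)_{[r]}\,d\mu(X),\tag{3}$$

where $R$ is orthogonal and $r=0$ or $3\le r\le d$. Two laws with the same planar state are *twins*.

**Theorem 1 (What open-loop planning requires).** *For laws $\mu$ and $\nu$, the following are equivalent.*

*(i) They are twins.*

*(ii) They give the same expected information gain $\frac12\mathbb E\log\frac{\det(I+\Gamma+X)}{\det(I+\Gamma)}$ for every $\Gamma\in\mathbb S^d_+$.*

*(iii) They give the same cost matrix $\mathbb E(I+\Gamma+X)^{-1}$ for every $\Gamma\in\mathbb S^d_+$.*

*(iv) In every sensing problem, replacing $\mu$ by $\nu$ preserves the distribution of $c_g(\Gamma_h)$ under every open-loop plan.*

*For $d=2$, twins are equal. For $d\ge3$, every law that dominates a positive multiple of Lebesgue measure on some open ball has a twin other than itself.*

Part (ii) is compatible with the insufficiency of scalar scores proved by Anonymous (2026). One score discards orientation, but its dependence on the current geometry retains it. By part (iv), it even retains the quantiles and conditional value at risk of every directional cost. The theorem also applies to the epistemic predictive state itself, with $X$ the post-action geometry and $\Gamma$ the information collected later.

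Planes appear for an algebraic reason. Polynomials in a symmetric matrix split into components indexed by partitions $\lambda$, and the logarithm of a determinant has no component with $\lambda_3\ge2$. The surviving components are those measured by Eq. (3).

Occlusion gives a concrete example for $d=3$ if Gaussian tails are allowed. Take two batches, each containing three pairs of independent vectors, where pair $j$ has law $\mathcal N(0,\frac j2I)$. In each batch, an independent $\mathrm{Binomial}(3,\frac12)$ label names a pair to hide, with $0$ meaning none. Let $X$ be the sum of $vv^\top$ over visible vectors. Conditioning the sum of the labels to be even or odd gives two different distributions with the same planar state.

**Corollary 1 (Minimal open-loop target).** *At any horizon, a target is $0$-sufficient for open-loop planning if and only if it determines the planar state.*

Appendix A proves these statements.

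## 4 A COMPOSITIONAL STATE OF OPTIMAL SIZE

### 4.1 Trace Moments

Let $\mathcal H_0$ be the constants. For $j\ge1$, define

$$\mathcal H_j=\operatorname{span}\{X\mapsto\operatorname{tr}((BX)^j):B\in\mathbb S^d\},\qquad \mathcal H_{\le k}=\bigoplus_{j\le k}\mathcal H_j.\tag{4}$$

The target $T_k(\mu)$ lists the $\mu$-expectations of a basis of $\mathcal H_{\le k}$. Each coordinate is the mean of a scalar function of the increment, so it can be supervised by regression on the teacher matrices used to train an EFO.

### 4.2 Composition and Decision Use

**Theorem 2 (Open-loop dimension).** *Let $k\ge1$ and $\eta_k=(1+L)^2\big(\frac L{1+L}\big)^k$.*

*(i) The target $T_k(\mu*\nu)$ of a sum of independent increments is a bilinear function of $T_k(\mu)$ and $T_k(\nu)$.*

*(ii) Suppose $\mu_t,\nu_t\in\mathcal M_L$ and $T_k(\mu_t)=T_k(\nu_t)$ for $1\le t\le h$. For all $\Gamma_0$ and $g$, the expected final costs of the two sequences are within a factor $e^{\eta_k}$ of each other.*

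*(iii) There are $c,C>0$, depending only on $d$ and $L$, such that for all small $\varepsilon$ and every $h\ge1$,*

$$c\log^{2d-1}(1/\varepsilon)\le q_{\rm ol}(\varepsilon,h)\le C\log^{2d-1}(1/\varepsilon).\tag{5}$$

The horizon drops out because the error caused by an action is proportional to its marginal contribution, and these contributions sum to at most the final cost. Part (ii) holds plan by plan, so it is unaffected by constraints on feasible paths. Appendix B gives the proof.

## 5 THE PRICE OF FEEDBACK

### 5.1 One Binary Decision Exposes the Whole Law

**Theorem 3 (What closed-loop planning requires).** *Consider two-step problems with $\Gamma_0=0$.*

*(i) For any distinct $\mu,\nu\in\mathcal M_L$ and any query, some second menu of two laws in $\mathcal M_L$ gives different optimal closed-loop costs after $\mu$ and after $\nu$. Hence, at any horizon $h\ge2$, a target is $0$-sufficient for closed-loop planning if and only if it is injective.*

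*(ii) Let $m\ge1$, $d\ge3m+1$ and $\delta>0$. There are twins $\mu,\nu$, a query, and a second menu of $2^m$ deterministic actions for which the optimal closed-loop cost is at most $\delta$ after $\mu$ and at least $1-2^{-m}-\delta$ after $\nu$.*

For the four-dimensional pose used by Anonymous (2026), part (ii) needs only a binary second choice. One first action then lets the robot resolve the query almost perfectly. Its twin leaves essentially half of the prior variance or more. No directional cost distribution under any open-loop plan tells them apart.

The construction uses two quantities in a $3\times3$ block: the precision of the first coordinate when the others are known, and the precision of the third when they are unknown. A follow-up action can exploit either one. The planar state fixes the distribution of each but leaves their coupling free. Under one twin, at least one of them is almost always large. Under the other, they fail together about half of the time. Appendix C gives the proofs.

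### 5.2 Feedback Changes the Size of the State

**Theorem 4 (Closed-loop dimension).** *Let $h\ge2$.*

*(i) There are $c,C>0$, depending only on $d$ and $L$, such that $q_{\rm cl}(\varepsilon,h)\ge c\,\varepsilon^{-D/2}$ for all small $\varepsilon$. If $d\ge4$, then also*

$$q_{\rm cl}(\varepsilon,h)\le C(h/\varepsilon)^{D/2}\log^3(h/\varepsilon).\tag{6}$$

*(ii) Let $L=2$ and $0<\varepsilon<1/60$. There are absolute constants $c,C>0$ such that, for all large $d$,*

$$q_{\rm ol}(\varepsilon,h)\le d^{\,C\log(1/\varepsilon)},\qquad q_{\rm cl}(\varepsilon,h)\ge2^{cd^2}.\tag{7}$$

The minimum over follow-up actions creates value functions with kinks, and a menu can place these kinks at will. They respond to changes in the law at scale $\sqrt\varepsilon$ in each of $D$ directions. A grid of spacing $\varepsilon$ would use $\varepsilon^{-D}$ coordinates, and a nonlinear encoder halves that exponent. Appendix D gives the proof.

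## 6 DISCUSSION AND CONCLUSION

The law of future geometry is the minimal predictive state for closed-loop directional sensing. For open-loop sensing in three or more dimensions, it contains redundant information. This has a consequence for evaluation: accuracy on information gains and directional costs, even across all priors and queries, does not certify a model for closed-loop use.

The results concern the ridge cost and independent increments. They do not cover thresholded null-exposure costs, and they bound representation size rather than decoding time. The lower bounds are worst cases, and those in Theorem 4 use large menus. The bound $L$ on the twins in Theorem 3(ii) depends on $\delta$. We have not determined whether twins can have an unbounded closed-loop cost ratio for $d=3$, or whether Eq. (6) holds for $d\le3$.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

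## REFERENCES

S. Alesker and J. Bernstein. Range characterization of the cosine transform on higher Grassmannians. *Advances in Mathematics*, 184, 2004.

Anonymous. Epistemic forward models: Learning predictive states for action-conditioned future distinguishability. Submitted to ICLR 2027, 2026.

N. Atanasov, J. Le Ny, K. Daniilidis, and G. J. Pappas. Information acquisition with sensing robots: Algorithms and error bounds. In *ICRA*, 2014.

A. Berele and A. Regev. Hook Young diagrams with applications to combinatorics and to representations of Lie superalgebras. *Advances in Mathematics*, 64, 1987.

E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17, 1976.

A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Optimal stable nonlinear approximation. *Foundations of Computational Mathematics*, 22, 2022.

R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63, 1989.

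K. Efetov. *Supersymmetry in Disorder and Chaos*. Cambridge University Press, 1997.

J. Faraut and A. Korányi. Function spaces and reproducing kernels on bounded symmetric domains. *Journal of Functional Analysis*, 88, 1990.

J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

P. Goodey and R. Howard. Processes of flats induced by higher dimensional processes. *Advances in Mathematics*, 80, 1990.

J. Huggins, R. Adams, and T. Broderick. PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference. In *NeurIPS*, 2017.

R. Jenkinson Alvarez. Prediction is not a sufficient memory state. arXiv:2610.13881, 2026.

W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 1984.

J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *STOC*, 2015.

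M. Littman, R. Sutton, and S. Singh. Predictive representations of state. In *NeurIPS*, 2001.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

D. P. Palomar and S. Verdú. Gradient of mutual information in linear vector Gaussian channels. *IEEE Transactions on Information Theory*, 52, 2006.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

S. Plummer. Decision-sufficient posterior approximation. arXiv:2610.11038, 2026.

M. Rowland, R. Dadashi, S. Kumar, R. Munos, M. G. Bellemare, and W. Dabney. Statistics and samples in distributional reinforcement learning. In *ICML*, 2019.

H. Wiltzer, J. Farebrother, A. Gretton, and M. Rowland. Foundations of multivariate distributional reinforcement learning. arXiv:2409.00328, 2024.

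## A THE PLANAR STATE

### A.1 Classical Facts

Fix Frobenius-orthonormal coordinates on $\mathbb S^d$. For a polynomial $p$, let $p(\partial)$ be obtained by substituting partial derivatives for coordinates. The Fischer inner product is $\langle p,f\rangle=(p(\partial)f)(0)$.

Let $\lambda$ be a partition with at most $d$ parts, padded with zeros. Its boxes are the pairs $(i,l)$ with $1\le l\le\lambda_i$. Put $\Delta_r(X)=\det X_{[r]}$ and $\Delta_\lambda=\prod_{r=1}^d\Delta_r^{\lambda_r-\lambda_{r+1}}$. Let $\mathcal P_\lambda$ be the span of the functions $\Delta_\lambda(G^\top XG)$, $G\in GL_d$. We use three published facts (Muirhead, 1982, Ch. 7; Faraut & Korányi, 1994, Chs. VII and XI).

**(F1)** The homogeneous polynomials of degree $j$ are the orthogonal direct sum of the $\mathcal P_\lambda$ with $|\lambda|=j$. The space $\mathcal P_\lambda$ is an irreducible $GL_d$-module of highest weight $2\lambda$, so Weyl's formula gives

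$$\dim\mathcal P_\lambda=\prod_{1\le i<l\le d}\frac{2\lambda_i-2\lambda_l+l-i}{l-i}.\tag{8}$$

**(F2)** The zonal polynomials $C_\lambda(BX)$ lie in $\mathcal P_\lambda$ as functions of either $B$ or $X$. They satisfy $\sum_{|\lambda|=j}C_\lambda(BX)=(\operatorname{tr}BX)^j$ and, for small $B$ and $X$,

$$\det(I-BX)^{-s}=\sum_\lambda\frac{C_\lambda(BX)}{|\lambda|!}\prod_{(i,l)\in\lambda}\Big(s+l-1-\frac{i-1}2\Big).\tag{9}$$

**(F3)** For $d=3$ and $\lambda_3\ge1$, one has $\det(\partial)\Delta_\lambda=(\lambda_1+1)(\lambda_2+\frac12)\lambda_3\,\Delta_{\lambda-(1,1,1)}$.

### A.2 The Visible Polynomials

Let $\mathcal H=\bigoplus_j\mathcal H_j$. For a nonempty partition, define

$$\gamma_\lambda=\prod_{(i,l)\in\lambda,\ (i,l)\ne(1,1)}\Big(l-1-\frac{i-1}2\Big).$$

**Lemma 1.**

*(a) $\mathcal H_j$ is the sum of the $\mathcal P_\lambda$ with $|\lambda|=j$ and $\lambda_3\le1$. Moreover, for every $\lambda$ with $|\lambda|=j\ge1$ and every $p\in\mathcal P_\lambda$,*

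$$\big\langle p,\ B\mapsto\operatorname{tr}((BX)^j)\big\rangle=j\gamma_\lambda\,p(X).\tag{10}$$

*(b) $\mathcal H_{\le k}$ is invariant under translations. If $d\ge3$, then $\Delta_3(\partial)^2$ annihilates $\mathcal H$.*

*(c) Two laws are twins if and only if they have the same integrals on $\mathcal H$.*

*(d) Both $\mathcal H_{\le k}$ and its subspace $\mathcal W_k=\bigoplus_{|\lambda|\le k,\ \lambda_3=0}\mathcal P_\lambda$ have dimension $\Theta_d(k^{2d-1})$.*

*Proof.* For (a), differentiate Eq. (9) at $s=0$ and compare terms of degree $j$:

$$\operatorname{tr}((BX)^j)=\frac1{(j-1)!}\sum_{|\lambda|=j}\gamma_\lambda C_\lambda(BX).\tag{11}$$

The coefficient $\gamma_\lambda$ vanishes exactly when $\lambda$ contains a box $(2l-1,l)$ with $l\ge2$. This happens exactly when $\lambda_3\ge2$, which proves one inclusion.

Pairing $p$ with $(\operatorname{tr}BX)^j$ in the variable $B$ gives $j!\,p(X)$. By (F1) and (F2), only $C_\lambda$ contributes to this pairing. Hence Eq. (11) implies Eq. (10). A linear functional on polynomials of bounded degree is a finite combination of point evaluations, so the left side of Eq. (10) lies in $\mathcal H_j$. Thus $\mathcal P_\lambda\subset\mathcal H_j$ whenever $\gamma_\lambda\ne0$.

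For (b), fix $W\in\mathbb S^d$. For small $z$, the matrix $B_z=(I+zBW)^{-1}B$ is symmetric, and

$$\det(I+zB(X+W))=\det(I+zBW)\det(I+zB_zX).$$

Take logarithms and compare coefficients of $z^j$. This expresses $\operatorname{tr}((B(X+W))^j)$ as a combination of a constant and $z$-derivatives of $\operatorname{tr}((B_zX)^i)$ for $i\le j$. All of these lie in $\mathcal H_{\le j}$. For $f\in\mathcal H$ we then have $(\Delta_3(\partial)^2f)(W)=\langle\Delta_3^2,f(\cdot+W)\rangle=0$, because $\Delta_3^2\in\mathcal P_{(2,2,2)}$ is orthogonal to $\mathcal H$.

For (c), the $\Delta_\lambda$ with $\lambda_3\le1$ are exactly the products $\Delta_1^a\Delta_2^b\Delta_r$ with $r=0$ or $3\le r\le d$. By (F1) in dimension two, the $GL_2$-translates of the $\Delta_1^a\Delta_2^b$ span all polynomials in the leading $2\times2$ block. These translations only rescale $\Delta_r$. Hence $\mathcal H$ is spanned by the integrands of Eq. (3) with $\varphi$ polynomial and $R\in GL_d$.

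For upper triangular $U$ we have $(U^\top YU)_{[r]}=U_{[r]}^\top Y_{[r]}U_{[r]}$. QR factorization therefore shows that orthogonal $R$ give the same span. Polynomials determine compactly supported measures, which proves (c).

For (d), there are $O_d(k^2)$ partitions with $|\lambda|\le k$ and $\lambda_3\le1$. In Eq. (8), exactly $2d-3$ factors have $i\le2$. Each is $O(k)$, and the remaining factors lie in $[1,3]$. This gives the upper bound. For the lower bound, take two-row partitions with $\lambda_1\in[k/2,2k/3]$ and $\lambda_2\in[k/6,k/3]$. There are $\Omega(k^2)$ of them, and each of the $2d-3$ factors is $\Omega_d(k)$. □

### A.3 Proof of the Characterization

*Proof of Theorem 1.* Put $\sigma=\mu-\nu$ and $\Phi(A)=\int\log\det(A+X)\,d\sigma$. The function $\Phi$ is real analytic on the connected set $\mathbb S^d_{++}$, so (ii) holds exactly when $\Phi\equiv0$. Since $\sigma$ has mass zero, for $B\succ0$ and small $z>0$,

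$$\Phi((zB)^{-1})=\sum_{j\ge1}\frac{(-1)^{j-1}z^j}{j}\int\operatorname{tr}((BX)^j)\,d\sigma.$$

Each integral is a polynomial in $B$. Thus $\Phi\equiv0$ exactly when $\sigma$ annihilates $\mathcal H$, and Lemma 1(c) gives (i)$\Leftrightarrow$(ii).

Next, $\nabla\Phi(A)=\int(A+X)^{-1}d\sigma$, and $\Phi(sI)\to0$ as $s\to\infty$. This gives (ii)$\Leftrightarrow$(iii).

Assume (iii) and write $c=c_g(\Gamma+X)$. The Sherman–Morrison formula gives

$$c_g(\Gamma+sgg^\top+X)=\frac c{1+sc}=\sum_{j\ge0}(-s)^jc^{j+1},\qquad0\le s<1.$$

All moments of $c$ therefore agree under $\mu$ and $\nu$, and so do its distributions. In an open-loop plan, replace one increment at a time while conditioning on the others. This proves (iv). Conversely, (iv) at horizon one gives (iii) by polarization.

For $d=2$, Eq. (3) with $r=0$ is the law itself. For $d\ge3$, let $\phi\ne0$ be smooth and compactly supported in the given ball. The function $\Delta_3(\partial)^2\phi$ is nonzero, as its Fourier transform shows. By integration by parts and Lemma 1(b), it is orthogonal to $\mathcal H$, including the constants. Adding a small multiple of this density to the law produces a distinct twin. □

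For the occlusion example, put $P_j=\det(I+j\Xi)$. The Laplace transforms of the two distributions differ by

$$\frac{(P_0-3P_1+3P_2-P_3)^2}{32\,(P_1P_2P_3)^2}=\frac{9\,(\det\Xi)^2}{8\,(P_1P_2P_3)^2}.$$

Multiplication by $\det^2$ is Fischer-adjoint to $\det(\partial)^2$, so their moments on $\mathcal H$ agree. The measures in Eq. (3) have exponential tails and are determined by these moments.

The next lemma supplies all our lower bounds.

**Lemma 2.**

*(a) Let $T$ be $\varepsilon$-sufficient, in either sense, and let $T(\mu)=T(\nu)$. For any $\Gamma_0$, $g$ and later menus, the optimal costs after first actions $\mu$ and $\nu$ differ by at most $\varepsilon$.*

*(b) Let $E$ be a finite-dimensional space of signed measures of mass zero on $\Omega_L$. If $T:\mathcal M_L\to\mathbb R^q$ is continuous and $q<\dim E$, then some $\sigma\in E$ with $|\sigma|(\Omega_L)=2$ satisfies $T(\sigma^+)=T(\sigma^-)$.*

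*Proof.* For (a), offer $\mu$ and $\nu$ as the first menu, in both orders. The rule receives the same input, so in one order it picks the worse action. For (b), the map $\sigma\mapsto T(\sigma^+)-T(\sigma^-)$ is continuous and odd on a sphere of dimension at least $q$. It has a zero by the Borsuk–Ulam theorem. □

Padding with zero increments extends any lower bound to longer horizons.

*Proof of Corollary 1.* If $T$ is $0$-sufficient and $T(\mu)=T(\nu)$, Lemma 2(a) gives condition (iii) of Theorem 1. Conversely, suppose $T$ determines the planar state. The rule picks any laws with the reported targets and optimizes for them. By condition (iv), its plan is optimal. □

## B OPEN-LOOP DIMENSION

### B.1 Upper Bound

*Proof of Theorem 2(i).* Let $f\in\mathcal H_{\le k}$. By Lemma 1(b), $f(X+W)$ lies in this finite-dimensional space in each variable separately. It therefore lies in its tensor square. Integrate against $\mu\otimes\nu$. □

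*Proof of Theorem 2(ii).* Put $\beta=L/(1+L)$ and $w(y)=(L-y)/(1+L)$. Since $1-w(y)$ is a multiple of $1+y$, the function

$$r(y)=1-\frac{y(1-w(y)^k)}{1+y}$$

is a polynomial of degree at most $k$. On $[0,L]$ it satisfies $0\le r(y)-(1+y)^{-1}\le\beta^ky$.

Fix $\Gamma\succeq0$. Set $B=(I+\Gamma)^{-1}$, $Y=B^{1/2}XB^{1/2}$ and $v=B^{1/2}g$. For $X\in\Omega_L$ we have $Y\in\Omega_L$ and $c_g(\Gamma+X)=v^\top(I+Y)^{-1}v$. Moreover, for $j\ge1$,

$$v^\top Y^jv=\frac1j\frac{d}{ds}\Big|_{s=0}\operatorname{tr}\Big(\big((B+sBgg^\top B)X\big)^j\Big)\in\mathcal H_j.$$

Thus $v^\top r(Y)v$ has the same integral under $\mu_t$ and $\nu_t$. The two laws also have the same mean $\bar X_t$. It follows that

$$\Big|\int c_g(\Gamma+X)\,d(\nu_t-\mu_t)\Big|\le\beta^k\,g^\top B\bar X_tBg.\tag{12}$$

Now draw independent $X_t\sim(1-s)\mu_t+s\nu_t$, and let $F(s)$ be the expected final cost. Put $K=(I+\Gamma_h)^{-1}$ and $B_t=(I+\Gamma_h-X_t)^{-1}$. The matrix $X_t$ is independent of $B_t$ and has mean $\bar X_t$. Differentiating the product measure and applying Eq. (12) gives

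$$|F'(s)|\le\beta^k\sum_t\mathbb E\,g^\top B_tX_tB_tg.$$

With $Y_t=B_t^{1/2}X_tB_t^{1/2}$, we have

$$KX_tK=B_t^{1/2}\,Y_t(I+Y_t)^{-2}\,B_t^{1/2}\succeq(1+L)^{-2}B_tX_tB_t.$$

Also $\sum_tKX_tK\preceq K$. Hence $|F'(s)|\le\eta_kF(s)$. Integrate $(\log F)'$ over $[0,1]$. □

For the upper bound in Eq. (5), choose laws in $\mathcal M_L$ with the reported targets and optimize for them. The resulting plan costs at most $e^{2\eta_k}$ times the optimum, which is at most one. A degree $k=O_L(\log(1/\varepsilon))$ therefore suffices, and Lemma 1(d) bounds the dimension. This degree does not depend on $d$. Since $\dim\mathcal H_{\le k}\le(D+1)^k$, the first inequality in Eq. (7) follows as well.

### B.2 Lower Bound

*Proof of the lower bound in Theorem 2(iii).* Constants below depend only on $d$ and $L$. For a polynomial of degree at most $k$ with homogeneous parts $f_j$, put $\|f\|_*^2=\sum_j\langle f_j,f_j\rangle/j!$. This norm is within a factor $C^k$ of the Euclidean coefficient norm. So are the $L^1$ and supremum norms on any fixed compact set with nonempty interior, as one sees by expanding in Legendre polynomials on a cube inside the set.

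Suppose a continuous $\varepsilon$-sufficient target has dimension $q<\dim\mathcal W_k-1$. Apply Lemma 2 to the measures $p(X)\,dX$ on $\Omega_L$ with $p\in\mathcal W_k$ and $\int p=0$. We obtain $\sigma=p\,dX$ with $\int|p|=2$ and

$$\Big\|\int(A+X)^{-1}d\sigma\Big\|_{\rm op}\le\varepsilon\qquad\text{for all }A\succeq I.\tag{13}$$

Fix $\frac12I\preceq B\preceq I$ and set $\psi(z)=\int\operatorname{tr}((I+zBX)^{-1})\,d\sigma$. The eigenvalues of $BX$ lie in $[0,L]$. Hence $\psi$ is holomorphic and bounded by $4d$ on the half-plane $\operatorname{Re}z>-1/(2L)$. For $z\in[\frac12,1]$, the matrix $A=(zB)^{-1}$ satisfies $I\preceq A\preceq4I$, and $(I+zBX)^{-1}=(A+X)^{-1}A$. Thus Eq. (13) gives $|\psi(z)|\le4d\varepsilon$ on this segment.

Let $\omega>0$ be the minimum, over $|z|\le r_0=1/(4+4L)$, of the harmonic measure of the segment in the slit half-plane. The two-constants theorem gives $|\psi|\le4d\varepsilon^\omega$ on that disc. By Cauchy's estimate, the polynomial $m_j(B)=\int\operatorname{tr}((BX)^j)\,d\sigma$ is bounded by $4dr_0^{-j}\varepsilon^\omega$ on $\frac12I\preceq B\preceq I$. Therefore $\|m_j\|_*\le C^k\varepsilon^\omega$ for $1\le j\le k$.

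Let $\lambda$ have at most two rows and size $j\ge1$. Since $|l-\frac32|\ge l/4$ for every integer $l\ge1$,

$$|\gamma_\lambda|=(\lambda_1-1)!\prod_{l=1}^{\lambda_2}\Big|l-\frac32\Big|\ge(\lambda_1-1)!\,\lambda_2!\,4^{-j}\ge(j-1)!\,8^{-j}.$$

Let $p_\lambda$ be the component of $p$ in $\mathcal P_\lambda$. Integrating Eq. (10) gives

$$\Big|\int p_\lambda\,d\sigma\Big|=\frac{|\langle p_\lambda,m_j\rangle|}{j|\gamma_\lambda|}\le8^j\|p\|_*\|m_j\|_*\le C^k\varepsilon^\omega.$$

There are at most $(k+1)^2$ components, and the constant one integrates to zero. After enlarging $C$,

$$\frac4{\operatorname{vol}(\Omega_L)}\le\int_{\Omega_L}p^2\,dX=\int p\,d\sigma\le C^k\varepsilon^\omega.$$

This is false for $k=\lfloor c\log(1/\varepsilon)\rfloor$ when $c$ and $\varepsilon$ are small. For that $k$ we must have $q\ge\dim\mathcal W_k-1$, and Lemma 1(d) finishes the proof. □

## C SEPARATION BY FEEDBACK

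### C.1 Follow-Up Actions as Tests

A second action with increment $W$ has *profile* $X\mapsto\mathbb E\,c_g(X+W)$. The optimal closed-loop cost after a first law $\mu$ is $\int V\,d\mu$, where $V$ is the minimum of the profiles in the second menu.

Let $\mathcal L$ be the span of the functions $c_g(\cdot+W)-c_g(\cdot)$, $W\in\Omega_L$. It contains the positive function $f_0=c_g(\cdot)-c_g(\cdot+LI)$.

**Lemma 3.**

*(a) Given finitely many $f_i\in\mathcal L$, there are a function $\bar f$ and $\tau>0$ such that $\bar f+\sum_ib_if_i$ is the profile of a law in $\mathcal M_L$ whenever all $|b_i|\le\tau$.*

*(b) The functions $f/f_0$, $f\in\mathcal L$, separate the points of $\Omega_L$. At each point, their gradients span $\mathbb S^d$.*

*Proof.* For (a), take the uniform law on $0$ and the finitely many matrices $W$ involved, and perturb its masses.

If (b) fails, then $\mathcal L$ is annihilated by a functional of one of the forms

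$$\ell(u)=u(X)-\kappa u(X')\quad(X\ne X'),\qquad\ell(u)=\partial_Hu(X)-\kappa u(X)\quad(H\ne0).$$

The function $W\mapsto\ell(c_g(\cdot+W))$ is then constant on $\Omega_L$, and by analyticity on all of $\{W\succ-I\}$. Take $W=(zB)^{-1}-I$ with $B\succ0$ and small $z>0$. Then

$$c_g(X+W)=z\,g^\top Bg-z^2(Bg)^\top X(Bg)+\cdots.$$

So $\ell$ annihilates every coefficient of this series. The vectors $Bg$ fill an open set, so $\ell$ annihilates all affine functions. This forces $X=X'$ in the first case and $H=0$ in the second, a contradiction. □

*Proof of Theorem 3(i).* Suppose no binary menu distinguishes $\mu$ from $\nu$, and put $\sigma=\mu-\nu$. Given $f\in\mathcal L$, compare the menus with profiles $(\bar f,\bar f)$ and $(\bar f,\bar f+\tau f)$. This gives $\int\min(0,f)\,d\sigma=0$. Applying it to $f-bf_0$ yields

$$\int\min(0,f/f_0-b)\,f_0\,d\sigma=0\qquad\text{for all }b\in\mathbb R.$$

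Two distributional derivatives in $b$ show that $f/f_0$ pushes $f_0\sigma$ forward to zero. Hence $f_0\sigma$ annihilates the span of the functions $e^{f/f_0}$. This span is an algebra that contains the constants and separates points. The Stone–Weierstrass theorem gives $\sigma=0$.

By Lemma 2(a), a $0$-sufficient target must be injective. An injective target reveals the problem and is sufficient. □

### C.2 Twins with Opposite Couplings

Write $X\in\mathbb S^3_{++}$ uniquely as

$$X=U\operatorname{diag}(e^{\theta_1},e^{\theta_2},e^{\theta_3})U^\top,\qquad U=\begin{pmatrix}1&0&0\\x&1&0\\z&y&1\end{pmatrix}.$$

Then $\Delta_\lambda(X)=e^{\lambda\cdot\theta}$. In particular, $e^{\theta_1}=X_{11}$ and $e^{\theta_3}=1/(X^{-1})_{33}$.

**Lemma 4.** *For every $\delta>0$ and all large $M$, there are twins $\mu_0,\nu_0$, compactly supported in $\mathbb S^3_{++}$, with*

$$\mu_0\{\max(\theta_1,\theta_3)\ge M\}\ge1-\delta,\qquad\nu_0\{\max(\theta_1,\theta_3)\le-M\}\ge\tfrac12-\delta.$$

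*Proof.* The operator $\mathcal D=(\det X)^2\det(\partial)^2$ annihilates $\mathcal H$. It commutes with $X\mapsto U_0XU_0^\top$ for every unit lower triangular $U_0$, that is, with left multiplication on $U$. The left-invariant vector fields in $U$ are spanned by

$$Z_1=\partial_x+y\partial_z,\qquad Z_2=\partial_y,\qquad Z_3=\partial_z.$$

Expand $\mathcal D$ uniquely in the operators $\partial_\theta^\alpha Z^\beta$, where $Z^\beta=Z_1^{\beta_1}Z_2^{\beta_2}Z_3^{\beta_3}$. By invariance, the coefficients depend only on $\theta$. Applying (F3) twice gives $\mathcal De^{\lambda\cdot\theta}=b(\lambda)e^{\lambda\cdot\theta}$ for all partitions with $\lambda_3\ge2$, where

$$b(\lambda)=\lambda_1(\lambda_1+1)\big(\lambda_2^2-\tfrac14\big)\lambda_3(\lambda_3-1)=\tfrac14\lambda_1\lambda_3+(\text{terms of degree}\ge3).\tag{14}$$

A polynomial is determined by its values on these partitions. Therefore

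$$\mathcal D=b(\partial_\theta)+\sum_{\beta\ne0}\mathcal D_\beta Z^\beta,\tag{15}$$

where the sum is finite and each $\mathcal D_\beta$ is a differential operator in $\theta$ with smooth coefficients.

We apply the adjoint of $\mathcal D$ to a slowly varying bump. Let $\psi$ be smooth, equal to one on $[-1,1]$, zero outside $[-2,2]$, and monotone on the two remaining intervals. Let $\chi_1$ and $\chi_3$ be smooth compactly supported probability densities on $\mathbb R$ and $\mathbb R^3$. Define

$$\phi(\theta)=\frac2M\,\psi\Big(\frac{\theta_1}M\Big)\chi_1\Big(\frac{\theta_2}M\Big)\psi\Big(\frac{\theta_3}M\Big),\qquad\chi(U)=R^{-4}\chi_3\Big(\frac xR,\frac yR,\frac z{R^2}\Big).$$

Let $\sigma$ have density $\mathcal D^*(\phi\chi)$, where both the density and the formal adjoint refer to $d\theta\,dx\,dy\,dz$. This signed measure is compactly supported in $\mathbb S^3_{++}$ and annihilates $\mathcal H$.

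Each $Z_i$ has adjoint $-Z_i$. By scaling, any nonempty product of the $Z_i$ applied to $\chi$ has $L^1$ norm $O(1/R)$. For fixed $M$, the sum in Eq. (15) therefore contributes $O_M(1/R)$ to $\sigma$ in total variation. A derivative of $\phi$ of order $e$ has $L^1$ norm $O(M^{2-e})$. By Eq. (14), $\sigma$ is thus within $O(1/M)+O_M(1/R)$ of the measure with density

$$\frac1{2M^3}\,\psi'\Big(\frac{\theta_1}M\Big)\chi_1\Big(\frac{\theta_2}M\Big)\psi'\Big(\frac{\theta_3}M\Big)\chi(U).$$

The positive part of this measure puts mass $\frac12$ on each of $\{\theta_1,\theta_3\le-M\}$ and $\{\theta_1,\theta_3\ge M\}$. Its negative part puts mass $\frac12$ on each of $\{\theta_1\ge M,\ \theta_3\le-M\}$ and $\{\theta_1\le-M,\ \theta_3\ge M\}$.

Take $M$ large, and then $R$ large. The measures $\sigma^+$ and $\sigma^-$ have equal mass because $1\in\mathcal H$. Normalize them to obtain $\nu_0$ and $\mu_0$, respectively. They are twins by Lemma 1(c). □

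*Proof of Theorem 3(ii).* It suffices to treat $d=3m+1$, since further coordinates can be left unused. Let $g$ be the first coordinate vector. For a large scale $S$, take the first increment to be

$$\operatorname{diag}\big(0,SX^{(1)},\dots,SX^{(m)}\big),$$

with independent blocks drawn from $\mu_0$ under $\mu$ and from $\nu_0$ under $\nu$. On a single scaled block, each generator in Eq. (4) restricts to a function of the same form. Embedding therefore preserves twins. Convolution also preserves twins, by Theorem 2(i). Hence $\mu$ and $\nu$ are twins.

Write a vector of $\mathbb R^d$ as $u=(u_0,w^{(1)}/\sqrt S,\dots,w^{(m)}/\sqrt S)$. For each $(j_1,\dots,j_m)\in\{1,3\}^m$, offer the deterministic second increment whose quadratic form is

$$S\Big(u_0-\sum_iw^{(i)}_{j_i}\Big)^2+S\sum_{i:\,j_i=1}\Big((w^{(i)}_2)^2+(w^{(i)}_3)^2\Big).\tag{16}$$

Recall that $1/c_g(\Gamma)=\min\{u^\top(I+\Gamma)u:u_0=1\}$. As $S\to\infty$, the ridge term in $w$ vanishes and Eq. (16) becomes a set of linear constraints. Given $w^{(i)}_{j_i}=s_i$, the constrained minimum of $w^{(i)\top}X^{(i)}w^{(i)}$ is $s_i^2\exp\theta_{j_i}(X^{(i)})$. Minimizing subject to $\sum_is_i=1$ yields

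$$\frac1{c_g(\Gamma_2)}\longrightarrow1+\Big(\sum_i\exp\big(-\theta_{j_i}(X^{(i)})\big)\Big)^{-1}.$$

Use Lemma 4 with error $\delta'$. Under $\mu$, with probability at least $1-m\delta'$, every block has a choice with $\theta_{j_i}\ge M$. The best limiting cost is then at most $me^{-M}$. Under $\nu$, with probability at least $1-(\frac12+\delta')^m$, some block has $\theta_1,\theta_3\le-M$. Every limiting cost is then at least $1/(1+e^{-M})$. Choose $\delta'$ small, then $M$ large, and finally $S$ large by dominated convergence. □

## D CLOSED-LOOP DIMENSION

### D.1 Lower Bounds

*Proof of the lower bound in Theorem 4(i).* By Lemma 3(b), there are $f_1,\dots,f_D\in\mathcal L$ such that $\Psi=(f_1,\dots,f_D)/f_0$ is a local diffeomorphism at an interior point of $\Omega_L$. For small $\delta$, choose $n\ge c\delta^{-D}$ points $X_i\in\Omega_L$ whose images $z_i=\Psi(X_i)$ are $\delta$-separated.

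For $s\in\{\pm1\}^n$, offer the $n$ profiles

$$\bar f+\tau'f_0\cdot\big(\|z_i\|^2-2z_i^\top\Psi+\tfrac12\delta^2s_i\big),\qquad1\le i\le n.$$

The $z_i$ are bounded, so Lemma 3(a) realizes these profiles with $\bar f$ and $\tau'>0$ independent of $\delta$ and $s$. Let $V_s$ be their minimum. At $X_l$, the bracket equals $\|z_i-z_l\|^2-\|z_l\|^2+\frac12\delta^2s_i$, which is minimized by $i=l$. Hence

$$V_s(X_l)-V_{-s}(X_l)=\tau'\delta^2f_0(X_l)s_l.$$

Suppose $q<n-1$. Apply Lemma 2(b) to the measures of mass zero on the $X_i$, and let $s$ be the sign pattern of the resulting $\sigma$. Lemma 2(a) gives

$$2\varepsilon\ge\int(V_s-V_{-s})\,d\sigma\ge2\tau'\delta^2\min_{\Omega_L}f_0.$$

This fails for $\delta=C\sqrt\varepsilon$ with $C$ large. For that choice, $q\ge n-1\ge c'\varepsilon^{-D/2}$. □

*Proof of the lower bound in Theorem 4(ii).* Put $r=\lfloor(d-1)/2\rfloor$, and let $P$ be an orthogonal projector of rank $r$ on $g^\perp$. For Haar-distributed $O\in SO(d-1)$, the function $\operatorname{tr}(POPO^\top)$ has mean at most $r/2$ and Frobenius Lipschitz constant $2\sqrt r$. A $\kappa$-Lipschitz function on this group exceeds its mean by $u$ with probability at most $e^{-cdu^2/\kappa^2}$ (Meckes, 2019, Ch. 5). A union bound gives $n\ge2^{c'd^2}$ projectors $P_i$ of rank $r$ on $g^\perp$ with $\operatorname{tr}(P_iP_l)\le3r/4$ for $i\ne l$.

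Let follow-up $i$ add $(g+v)(g+v)^\top\in\Omega_2$, where $v$ is uniform on an orthonormal basis of the range of $P_i$. Suppose the first increment is $P_l$, and put $y=1-v^\top P_lv\in[0,1]$. By the Sherman–Morrison formula, the cost is

$$1-\frac2{5+y}\ge\frac35+\frac y{15}.$$

It equals $\frac35$ when $i=l$. When $i\ne l$ we have $\mathbb Ey\ge\frac14$, so the expected cost is at least $\frac35+\frac1{60}$.

If $q<n-1$, Lemma 2(b) gives two laws on disjoint subsets of the $P_i$ with the same target. Offer the follow-ups indexed by the support of the first law. The two optimal costs differ by at least $1/60$, contradicting Lemma 2(a). □

### D.2 A Continuous Sketch

Let $\Sigma_N$ be the probability simplex in $\mathbb R^N$, with $N\ge2$. For a finite nonempty symmetric set $F\subset[-1,1]^N$, put $|u|_F=\max_{f\in F}f^\top u$.

**Lemma 5.** *For $0<\delta\le1$, there is a continuous map $\mathsf S:\Sigma_N\to\mathbb R^q$ with $q\le C\delta^{-4}\log^3N\,\log(2|F|)$ such that $\mathsf S(u)=\mathsf S(u')$ implies $|u-u'|_F\le74\delta$.*

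*Proof.* Put $\kappa=\delta^{-1}\log N$. Let $\pi(u)$ minimize $\sum_i\pi_i\log\pi_i+\kappa|\pi-u|_F$ over $\Sigma_N$. The minimizer is unique and hence continuous in $u$. Comparison with $\pi=u$ gives $|\pi(u)-u|_F\le\delta$. By the minimax theorem, $\pi(u)$ equals the Gibbs vector $\pi^f\propto e^{-\kappa f}$ for some $f\in\operatorname{conv}F$.

Sample from a convex combination representing $f$. By Hoeffding's inequality and a union bound, some average $f'$ of $m=\lceil C\delta^{-4}\log^3N\rceil$ elements of $F$ satisfies $\kappa\|f-f'\|_\infty\le\delta$. Then

$$\big\|\sqrt{\pi^f}-\sqrt{\pi^{f'}}\big\|_2\le e^\delta-1<2\delta.$$

So $x(u)=\sqrt{\pi(u)}$ always lies at distance less than $2\delta$ from a fixed set $\mathcal N$ of at most $|F|^m$ points.

By Johnson & Lindenstrauss (1984), some linear map $G$ into dimension $O(m\log(2|F|))$ preserves distances in $\mathcal N$ within a factor two. Let $\mathsf S(u)$ be the average of the points $Gx$, $x\in\mathcal N$, with weights proportional to $(2\delta-\|x(u)-x\|_2)_+$. This map is continuous. If $x$ has positive weight, then $\|\mathsf S(u)-Gx\|_2\le8\delta$.

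Suppose $\mathsf S(u)=\mathsf S(u')$. Points with positive weight for $u$ and for $u'$ are then within $32\delta$ of each other, so $\|x(u)-x(u')\|_2\le36\delta$. Hence $\|\pi(u)-\pi(u')\|_1\le72\delta$, and $|u-u'|_F\le74\delta$. □

### D.3 Upper Bound

*Proof of Eq. (6).* Let $\mathcal V$ be the class of functions $V:\mathbb S^d_+\to[0,1]$ that are $1$-Lipschitz in the Frobenius norm and for which $V-\|\cdot\|_{\rm F}^2$ is concave. With $K=(I+\Gamma)^{-1}$, the first two derivatives of $c_g$ in direction $H$ are $-g^\top KHKg$ and $2g^\top KHKHKg$. Hence $c_g\in\mathcal V$. The class is closed under positive semidefinite translations, averages, and finite minima. It therefore contains every optimal value function and its translates.

On $\Omega_L$, each $V\in\mathcal V$ is the difference of the convex functions $\|\cdot\|_{\rm F}^2$ and $\|\cdot\|_{\rm F}^2-V$. Both extend by infimal convolution to convex functions on a fixed cube in $\mathbb R^D$, with uniformly bounded values and Lipschitz constants. Such a class has uniform $\eta$-nets of logarithmic size $O(\eta^{-D/2})$ (Bronshtein, 1976).

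Fix an integer $J\ge1$. Taking differences between nets at successive dyadic scales, we can write every $V\in\mathcal V$ on $\Omega_L$ as

$$V=C\sum_{j=0}^J2^{-j}f_j+O(2^{-J}),\qquad f_j\in F_j.$$

Here $F_j$ is a fixed symmetric family of $[-1,1]$-valued functions with $\log(2|F_j|)=O(2^{jD/2})$.

Cover $\Omega_L$ by $N=O(2^{JD})$ open balls of radius $2^{-J}$ with centers in $\Omega_L$. A partition of unity maps each law continuously to a distribution on the centers, changing the integral of any $V\in\mathcal V$ by at most $2^{-J}$. Apply Lemma 5 to each $F_j$, restricted to the centers, with

$$\delta_j=2^{j-J}(J-j+1)^{-2}.$$

Let $T$ concatenate the resulting sketches. Since $\sum_j2^{-j}\delta_j=O(2^{-J})$,

$$T(\mu)=T(\nu)\quad\Longrightarrow\quad\sup_{V\in\mathcal V}\Big|\int V\,d(\mu-\nu)\Big|\le C'2^{-J}.\tag{17}$$

For $d\ge4$ we have $D/2\ge5$, so the dimension of $T$ is at most

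$$CJ^3\sum_{j=0}^J2^{jD/2}\,2^{4(J-j)}(J-j+1)^8=O\big(J^32^{JD/2}\big).$$

The rule chooses laws in $\mathcal M_L$ with the reported targets, solves their dynamic program, and returns its optimal policy. Let $\widehat V_t$ be the value functions of this surrogate problem. By Eq. (17), replacing a surrogate law by the true one changes each expectation of $\widehat V_t(\Gamma+X)$ by at most $C'2^{-J}$.

Telescoping over the $h$ steps shows that the returned policy has true cost at most $\widehat V_0(\Gamma_0)+C'h2^{-J}$. It also shows that every policy has true cost at least $\widehat V_0(\Gamma_0)-C'h2^{-J}$. Taking $J=\lceil\log_2(2C'h/\varepsilon)\rceil$ proves Eq. (6). □
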